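# MMDCP Revisited: Counterexamples and a Short Proof of a Corrected Bound for Empirical and Oracle Conformal *p*-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the gap between the empirical and oracle $p$-values of Modified Mahalanobis Distance Conformal Prediction (MMDCP). The main theorem of Lin et al. (2025) asserts that, with $n$ training points in a class, this gap is below $4(\sqrt a+2a/3)\sqrt{\log n/n}$ with probability at least $1-2n^{-a}$, for every $a\ge2$. That assertion is false, so it has no proof at full strength. It fails for the uniform law on a high-dimensional cube, and in every fixed dimension no universal constant can repair it. For bounded features we prove a corrected inequality, using only a counting argument and the bounded differences inequality. When the density is also bounded, this recovers the asserted rate with a constant depending on the law, and it recovers the asserted inequality itself for all sufficiently large $a$. For independent coordinates with bounded densities in dimension $p$, the rate is $\sqrt{\log n/n}+\sqrt p/n$, and we show that the second term is necessary.

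*Keywords:* Modified Mahalanobis distance, Conformal inference, Bounded differences, Concentration function, In-sample bias

## 1 Introduction

We consider how far a conformal $p$-value moves when the parameters of its nonconformity score are estimated from the calibration sample. The question arises in outlier detection and set-valued classification, where one would like to avoid splitting a small sample. Conformal $p$-values are valid when the calibration and test scores are exchangeable (Vovk et al. 2005; Bates et al. 2023). Fitting the score to the calibration points alone breaks this symmetry, and a separate argument is then needed.

One approach is to compare the fitted procedure with an oracle. Lei et al. (2018) make such comparisons in regression, under stability and density conditions. Guan and Tibshirani (2022) do so for classification with outliers. They assume that the estimated score converges at a given rate and that the distribution of the oracle score is regular near the decision threshold. Both analyses thus control two things: the error in the score, and the probability mass that this error can move across a threshold.

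Lin et al. (2025) proposed MMDCP, whose score is a diagonal Mahalanobis distance of the kind used by Ro et al. (2015). Their main result, their Theorem 2, bounds the difference between the empirical and oracle $p$-values by a quantity depending on neither the distribution nor the dimension. Their coverage and false discovery results for MMDCP are built on it. However, their assumptions do not prevent the oracle scores from clustering, and they do not relate the dimension to the sample size.

Our conclusions depart from theirs in three ways. First, their theorem is false as stated, as a short law of large numbers argument shows. We therefore cannot offer a simpler proof of the original statement. Second, we give a short proof of a corrected statement that uses none of their results. Its method is classical. Ranks are controlled through the mass near a threshold, as in the works above, and the fitted score is controlled by replacing one observation and applying McDiarmid's inequality, as in Bousquet and Elisseeff (2002). Third, we identify the dimension at which the asserted rate breaks down for the uniform law on a cube. The cause is a bias of order $p/n$, which is familiar from diagonal test statistics (Srivastava and Du 2008). We know of no earlier correction of the theorem.

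Section 2 defines the scores and $p$-values. Section 3 gives the counterexamples, the corrected bound and the consequences for coverage, and Section 4 concludes. The disproof and the corrected bound are proved in the main text. Complementary results are proved in the Appendix.

## 2 MMDCP: Models and Scores

### 2.1 Models and Notation

MMDCP treats each class separately. We fix a class $k$, condition on its size $n=n_k\ge3$, and suppress $k$. The training points $X_1,\dots,X_n$ and the test point $X_0$ are independent draws from a law $F$ on $\mathbb R^p$ that has a density. Coordinate $j$ has mean $\mu_j$ and finite variance $\sigma_j^2$, and $R$ denotes the correlation matrix. The sample means and variances are

$$
m_j=\frac1n\sum_{i=1}^nX_{ij},\qquad 
v_j=\frac1{n-1}\sum_{i=1}^n(X_{ij}-m_j)^2=\frac1{n(n-1)}\sum_{1\le i<l\le n}(X_{ij}-X_{lj})^2. \tag{1}
$$

We use the following inequality of McDiarmid (1989). Let $g$ be a function of independent random elements, and suppose that changing the $l$-th element changes $g$ by at most $c_l$. Then, for $y>0$,

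$$
\mathbb P(g-\mathbb Eg\ge y)\le\exp\Big(-2y^2\Big/\sum_lc_l^2\Big),
$$

and the same holds for $-g$. For sums this is Hoeffding's inequality.

### 2.2 Nonconformity Scores and Conformal *p*-Values

The oracle and empirical scores are

$$
s(x)=\sum_{j=1}^p\frac{(x_j-\mu_j)^2}{\sigma_j^2},\qquad 
\hat s(x)=\sum_{j=1}^p\frac{(x_j-m_j)^2}{v_j},
$$

and the corresponding $p$-values are

$$
p_o=\frac{1+\#\{1\le i\le n:s(X_i)\ge s(X_0)\}}{n+1},\qquad
\hat p=\frac{1+\#\{1\le i\le n:\hat s(X_i)\ge\hat s(X_0)\}}{n+1}. \tag{2}
$$

Write $\Delta=|p_o-\hat p|$. The oracle scores are i.i.d. and almost surely distinct, so $p_o$ is uniform on $\{1/(n+1),\dots,1\}$. Neither score changes when a coordinate of the data is shifted or rescaled. In proofs we may therefore *standardize*, taking $\mu_j=0$ and $\sigma_j=1$.

## 3 Theoretical Results of the MMDCP

We begin with the assumptions of Lin et al. (2025), written for one class.

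**Assumption 3.1.** The ratios $\operatorname{tr}(R)/p$ and $\operatorname{tr}(R^2)/p$ have finite positive limits as $p\to\infty$.

**Assumption 3.2.** $\max_j|X_{ij}|$ is bounded in probability.

**Assumption 3.3.** $\min_j\sigma_j^2>c_1$ for a constant $c_1>0$.

**Assumption 3.4.** The density of $F$ is bounded.

Their Theorem 2 asserts that, under Assumptions 3.1–3.3, for all $a\ge2$ and $n\ge3$,

$$
\mathbb P(\Delta\ge t)\le2n^{-a},\qquad t=4\Big(\sqrt a+\frac{2a}3\Big)\sqrt{\frac{\log n}n}. \tag{3}
$$

Their proof is deferred to a supplement that we have not seen. Our counterexamples concern the statement itself, and they satisfy all four assumptions.

### 3.1 Counterexamples to the Asserted Bound

The uniform law on $[0,1]^p$ has $R=I$, coordinates bounded by $1$, variances $1/12$ and density $1$. It meets Assumptions 3.1–3.4 with constants that do not depend on $p$.

**Theorem 1.** *Let $F$ be uniform on $[0,1]^p$ and fix $n\ge3$. As $p\to\infty$, $\mathbb P\{\hat p=1/(n+1)\}\to1$. Consequently, for every $t\in(0,1)$,*

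$$
\liminf_{p\to\infty}\mathbb P(\Delta\ge t)\ge1-t-\frac1{n+1}.
$$

*Proof.* Standardize, and put $A_{ij}=(X_{ij}-m_j)^2/v_j$, so that $\hat s(X_i)=\sum_jA_{ij}$. For each $i$, the variables $A_{i1},A_{i2},\dots$ are nonnegative and i.i.d. Since $\sum_{i=1}^nA_{ij}=n-1$, symmetry gives

$$
\mathbb EA_{ij}=1-1/n\qquad(1\le i\le n). \tag{4}
$$

For the test point, independence and Jensen's inequality give

$$
\mathbb EA_{0j}=\mathbb E\frac{1+m_j^2}{v_j}\ge\frac1{\mathbb Ev_j}=1,
$$

where the left side may be infinite. By the law of large numbers, $\hat s(X_0)$ exceeds all $n$ training scores with probability tending to one. On that event $\hat p=1/(n+1)$. The second claim follows because $p_o$ is uniform on its grid. ∎

For $a=2$ and $n=10^4$, the threshold in (3) is $t<0.334$. Theorem 1 gives $\mathbb P(\Delta\ge t)>0.66$ for all large $p$, whereas (3) asserts $\mathbb P(\Delta\ge t)\le2\times10^{-8}$. **Hence (3) is false.**

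One might try to save (3) by fixing the dimension, enlarging the numerical constant and taking $n$ large. This also fails.

**Theorem 2.** *For every $C>0$ and $p\ge1$ there is a law $F$ on $\mathbb R^p$ with a bounded density, whose coordinates are i.i.d. with variance $1$ and modulus at most $2$, such that*

$$
\mathbb P\Big(\Delta\ge C\sqrt{\log n/n}\Big)\ge\frac1n\qquad\text{for all sufficiently large }n.
$$

Appendix A.1 contains the proof. The law is concentrated near the vertices of a cube. Its oracle scores are tightly clustered, so a small error in the mean reorders many of them.

### 3.2 A Corrected Bound

By Theorems 1 and 2, a correct bound must account for both the dimension and the clustering of the scores. We measure clustering by the concentration function

$$
Q(h)=\sup_{y\in\mathbb R}\mathbb P\{y\le s(X_1)\le y+h\}.
$$

We also replace boundedness in probability by almost sure boundedness.

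**Assumption 3.5.** Each $(X_{ij}-\mu_j)/\sigma_j$ lies almost surely in a closed interval $I_j$ of length $D$.

If $\max_j|X_{ij}|\le B$ almost surely and Assumption 3.3 holds, one can take $D=2B/\sqrt{c_1}$.

Let $b$ be any integer such that the coordinates split into mutually independent blocks of size at most $b$. This places no restriction on $F$, because $b=p$ is always allowed. For independent coordinates, $b=1$.

**Theorem 3.** *Under Assumption 3.5, for all $n\ge3$, $p\ge1$ and $a\ge2$,*

$$
\mathbb P\big\{\Delta\ge\rho+Q(\rho\sqrt p)\big\}\le2n^{-a},
$$

*where*

$$
\rho=20D^4\Big(\sqrt b\,\tau+\frac{\sqrt p}n\Big),\qquad \tau=\sqrt{\frac{a\log n}n}.
$$

The following lemma reduces the theorem to a bound on the scores. It needs no independence among the fitted scores.

**Lemma 1.** *In (2), let $s$ be any fixed score with concentration function $Q$, and let $\hat s$ be any data-dependent score. For $h>0$,*

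$$
\mathbb P\{\Delta\ge\tau+Q(h)\}\le\mathbb P\Big\{\max_{0\le i\le n}|\hat s(X_i)-s(X_i)|>h/2\Big\}+2n^{-2a}.
$$

*Proof.* Let $N_-$ and $N_+$ count the oracle training scores in $[s(X_0)-h,s(X_0)]$ and $[s(X_0),s(X_0)+h]$, respectively. Suppose that every score error is at most $h/2$. An index counted by $\hat p$ but not by $p_o$ is then counted by $N_-$. An index counted by $p_o$ but not by $\hat p$ is counted by $N_+$. Thus $n\Delta\le\max(N_-,N_+)$.

Given $X_0$, each of $N_\pm$ is binomial with success probability at most $Q(h)$. Hoeffding's inequality gives $\mathbb P\{N_\pm\ge n(\tau+Q(h))\}\le e^{-2n\tau^2}=n^{-2a}$. ∎

*Proof of Theorem 3.* Standardize. Mean zero implies $|x|\le D$ on $I_j$, and unit variance implies $D\ge2$. Put $c=5D^4/n$ and

$$
w_j=\frac1{\max(v_j,1/2)},\qquad\phi_j(x)=(x-m_j)^2w_j,\qquad T_i=\sum_{j=1}^p\{\phi_j(X_{ij})-X_{ij}^2\}.
$$

If every $v_j\ge1/2$, then $T_i=\hat s(X_i)-s(X_i)$ for $0\le i\le n$.

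*Step 1: fluctuations.* Fix $x\in I_j$ and change one training entry of coordinate $j$ within $I_j$. By (1), $(x-m_j)^2$ changes by at most $2D^2/n$ and $v_j$ by at most $D^2/n$. The weight $w_j$ is at most $2$ and is a $4$-Lipschitz function of $v_j$, while $(x-m_j)^2\le D^2$. So $\phi_j(x)$ changes by at most $(4D^2+4D^4)/n\le c$.

Condition on $X_i$. Then $T_i$ is a function of the independent blocks of the other training points. Changing a block of size $b'$ changes $T_i$ by at most $b'c$, and the squares of these bounds sum to at most $nbpc^2$. McDiarmid's inequality, applied to $T_i$ and separately to $v_j$, gives

$$
\mathbb P\big\{|T_i-\mathbb E(T_i\mid X_i)|>5D^4\sqrt{bp}\,\tau\big\}\le2n^{-2a},\qquad
\mathbb P(v_j<1/2)\le e^{-n/(2D^4)}. \tag{5}
$$

*Step 2: bias.* Drop the index $j$ and put $d=v-1$. The quantity $w-1+d$ equals $d^2/v$ if $v\ge1/2$, and equals $v$ otherwise. In both cases

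$$
0\le w-1+d\le2d^2,\qquad|w-1|\le2|d|. \tag{6}
$$

For fixed $x\in I$, it follows that

$$
\begin{aligned}
|\phi(x)-x^2+x^2d+2xm|&=|x^2(w-1+d)-2xm(w-1)+m^2w|\\
&\le2(|xd|+|m|)^2\le4D^2d^2+4m^2.
\end{aligned}
$$

We have $\mathbb Ed=\mathbb Em=0$ and $\mathbb Em^2=1/n$. The formula for the variance of a sample variance gives

$$
\mathbb Ed^2=\frac1n\Big(\mathbb EX_{1j}^4-\frac{n-3}{n-1}\Big)\le\frac{D^2}n.
$$

Hence $|\mathbb E\phi(x)-x^2|\le(4D^4+4)/n\le c$. By Step 1, fixing one training entry at $x$ changes this expectation by at most $c$. So, for the training points as well as the test point,

$$
\big|\mathbb E\{\phi_j(X_{ij})\mid X_i\}-X_{ij}^2\big|\le2c. \tag{7}
$$

*Step 3: conclusion.* Since $\Delta<1$, we may assume $\rho<1$. Then $\tau<1$ and

$$
\log p+2a\log n\le\sqrt p+2n\tau\le\frac n{10D^4}.
$$

By (5), the probability that some $v_j<1/2$ is therefore at most $n^{-2a}$. By (5) and (7), outside an event of probability at most $2(n+1)n^{-2a}$,

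$$
\max_{0\le i\le n}|T_i|\le5D^4\sqrt{bp}\,\tau+2pc\le\rho\sqrt p/2.
$$

Apply Lemma 1 with $h=\rho\sqrt p$, noting that $\tau\le\rho$. The total failure probability is at most $(2n+5)n^{-2a}\le2n^{-a}$. ∎

The next corollary gives two settings in which the asserted rate survives.

**Corollary 1.** *Suppose that Assumption 3.5 holds, together with one of the following:*

*(i) Assumption 3.4 holds;*

*(ii) the coordinates are independent, their standardized densities are at most $M$, and $p\le n\log n$.*

*Then, for all $a\ge2$ and $n\ge3$,*

$$
\mathbb P\Big(\Delta\ge C\sqrt{a\log n/n}\Big)\le2n^{-a}, \tag{8}
$$

*where $C$ depends only on $F$ in case (i), and only on $D$ and $M$ in case (ii). In particular, (3) holds with its original constant whenever $a\ge\max\{2,(3C/8)^2\}$. If the restriction on $p$ is dropped from (ii), then (8) holds with threshold $C(\tau+\sqrt p/n)$.*

*Proof.* Standardize, and first let $p\ge2$.

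In case (i), the volume of $\{x:s(x)\le y\}$ is proportional to $y^{p/2}$. This function is Lipschitz on $[0,pD^2]$, which contains $s(X_1)$ almost surely. As the density is bounded, $Q(h)\le Lh$ for some $L=L(F)$. Apply Theorem 3 with $b=p$, and use $1/n\le\tau$.

In case (ii), the sum of two squared coordinates has density at most $\pi M^2$, because the annulus $y\le x_1^2+x_2^2\le y+h$ has area at most $\pi h$. A sum of $q$ independent variables with densities at most $K$ has density at most $K\sqrt{2/q}$ (Rudelson and Vershynin 2015, Theorem 1.2, which combines results of Rogozin and Ball). Take $q=\lfloor p/2\rfloor\ge p/3$. Adding an unpaired independent term cannot increase the density bound, so $Q(h)\le8M^2h/\sqrt p$. Theorem 3 with $b=1$ gives the threshold $(1+8M^2)\rho$. If $p\le n\log n$, then $\sqrt p/n\le\tau$.

For $p=1$, the scores $|x|$ and $|x-m_1|$ give the same $p$-values as $s$ and $\hat s$. They differ by at most $|m_1|$, and $\mathbb P(|m_1|>D\tau)\le2n^{-2a}$. If the density is at most $M$, Lemma 1 with $h=2D\tau$ gives (8) with $C=1+4MD$.

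Finally, the threshold in (3) equals $(4+8\sqrt a/3)\tau$, which exceeds $C\tau$ when $a\ge(3C/8)^2$. ∎

**Remark 1.** Case (i) changes the original statement in three ways, and none of the changes can simply be omitted. The constant must depend on $F$, by Theorem 2. Even with such a constant, (8) can fail if the density is unbounded, or if the features are bounded only in probability. Appendix A.2 gives both examples.

The term $\sqrt p/n$ in case (ii) has the correct order.

**Theorem 4.** *There are absolute constants $c_0,C_0,n_0>0$ such that, if $F$ is uniform on $[0,1]^p$, $n\ge n_0$ and $p\ge C_0n\log n$, then*

$$
\mathbb E(p_o-\hat p)\ge c_0\min\{1,\sqrt p/n\}.
$$

Appendix A.3 contains the proof. Inequality (8) implies $\mathbb E\Delta\le C\tau+2n^{-a}$. So, for the cube in dimension $p=p_n$ and for fixed $a$, (8) holds with a constant independent of $n$ if and only if $p_n=O(n\log n)$.

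### 3.3 Coverage and False Discovery Control of the MMDCP

For a single test point, MMDCP includes class $k$ in its prediction set exactly when $\hat p>\alpha$. The oracle includes it exactly when $p_o>\alpha$.

**Corollary 2.** *Under Assumption 3.5, let $\varepsilon=\rho+Q(\rho\sqrt p)$. For $n\ge3$, $a\ge2$ and $\alpha\in(0,1)$,*

$$
\mathbb P(\hat p>\alpha)\ge1-\alpha-\varepsilon-2n^{-a},
$$

*and the two procedures disagree about class $k$ with probability at most $2\varepsilon+1/(n+1)+2n^{-a}$.*

*Proof.* Suppose that $\Delta<\varepsilon$. Then $\hat p\le\alpha$ implies $p_o\le\alpha+\varepsilon$, and a disagreement implies $|p_o-\alpha|<\varepsilon$. Use Theorem 3 and the uniformity of $p_o$. ∎

No vanishing error bound can hold here uniformly in the dimension. By Theorem 1, for any $\alpha\ge1/(n+1)$ the coverage on the cube tends to zero as $p\to\infty$, while the oracle coverage is at least $1-\alpha$. Some loss of coverage occurs even in dimension one.

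**Theorem 5.** *Let $p=1$ and let $F$ be uniform on an interval. If $n\ge3$ and $\alpha=r/(n+1)$ for an integer $1\le r\le n-2$, then $\mathbb P(\hat p\le\alpha)>\alpha$.*

Appendix A.4 contains the proof. At $\alpha=0.05$, the theorem applies to $n=19,39,59,\dots$. Thus the exact validity for large $n$ asserted in Corollaries 2 and 3 of Lin et al. (2025) also fails. So does the false discovery bound in their Theorem 4 when the test sample is a single inlier, since the false discovery rate is then $\mathbb P(\hat p\le\alpha)$.

## 4 Conclusion

The distribution-free bound (3) does not hold. For bounded features, Theorem 3 replaces it with a finite-sample bound that has an elementary proof. The rate $\sqrt{\log n/n}$ is valid for each fixed law with bounded support and bounded density. For independent coordinates it remains valid up to dimension of order $n\log n$, and in general no further. These findings do not contradict the simulations of Lin et al. (2025), in which $p$ and $n$ are comparable. When exact validity is required, the standard remedy is to fit the score symmetrically to the calibration and test points (Vovk et al. 2005). Marandon et al. (2024) give the corresponding false discovery guarantees.

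## Appendix

Below, $\Phi$ denotes the standard normal distribution function.

### A.1 Proof of Theorem 2

Let $X_{ij}=\xi_{ij}\sqrt{1+\delta V_{ij}}$, where the $\xi_{ij}$ are uniform signs, the $V_{ij}$ are uniform on $[-1,1]$, and all are independent. The number $\delta\in(0,1/4]$ is chosen below. Each coordinate has mean $0$, variance $1$ and modulus at most $\sqrt5/2$. Its density on its support is $|x|/(2\delta)$.

We have $s(X_i)=p+\delta W_i$, where $W_i=\sum_jV_{ij}$. The density of $W_i$ is at most $1/2$ everywhere, and is at least some $\kappa=\kappa(p)>0$ on $[-1/2,1/2]$. Fix $\delta$ so small that

$$
\tfrac12\{\kappa(1/\delta-20p)-10p\}\ge C+3. \tag{9}
$$

Put $u=\sqrt{\log n/n}$ and $\bar V_j=n^{-1}\sum_{i=1}^nV_{ij}$, and take $n$ large. Define

$$
\begin{aligned}
G&=\{m_1\ge u\}\cap\{0\le m_j\le3u\text{ and }|\bar V_j|\le2u\text{ for all }j\},\\
H&=\{\xi_{0j}=-1\text{ for all }j\}\cap\{-1/2\le W_0\le0\}.
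\end{aligned}
$$

The event $H$ depends only on $X_0$, and its probability is positive and independent of $n$.

Cramér's theorem states that, for normalized sums $S_n$ of i.i.d. bounded variables with mean $0$ and variance $1$, $\mathbb P(S_n\ge x)\sim1-\Phi(x)$ when $0\le x=o(n^{1/6})$ (Feller 1971, Section XVI.7). Thus $\mathbb P(m_1\ge u)\sim(2\pi n\log n)^{-1/2}$. Independence of the coordinates, symmetry and Hoeffding's inequality give

$$
\mathbb P(G)\ge2^{1-p}\,\mathbb P(m_1\ge u)-3pn^{-2}=n^{-1/2+o(1)}.
$$

On $G$, the identity $v_j=\frac n{n-1}(1+\delta\bar V_j-m_j^2)$ gives $|v_j-1|\le u/2+O(u^2)$. Hence $|v_j^{-1}-1|\le u\le1/2$. On $H$, we have $X_{ij}-X_{0j}\ge-2\delta$, and $X_{ij}-X_{0j}\ge1$ if $\xi_{ij}=1$. Therefore, on $G\cap H$,

$$
\begin{aligned}
\hat s(X_i)-\hat s(X_0)&=\sum_jv_j^{-1}\{\delta(V_{ij}-V_{0j})-2m_j(X_{ij}-X_{0j})\}\\
&\le\delta(W_i-W_0)+2p\delta u+18p\delta u-u\mathbf 1\{\xi_{i1}=1\}.
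\end{aligned}
$$

On this event it follows that $(n+1)(p_o-\hat p)\ge\sum_{i=1}^nJ_i$, where

$$
J_i=\mathbf 1\{W_i\ge W_0\}-\mathbf 1\big\{W_i\ge W_0-20pu+(u/\delta)\mathbf 1\{\xi_{i1}=1\}\big\}.
$$

Now condition only on $X_0$, with $H$ holding. The $J_i$ are then i.i.d. with values in $[-1,1]$. Once $u/\delta\le1/2$, splitting according to $\xi_{i1}$ and using (9) gives

$$
\mathbb E(J_i\mid X_0)\ge\tfrac12\kappa(1/\delta-20p)u-\tfrac12\cdot10pu\ge(C+3)u.
$$

By Hoeffding's inequality, $\sum_iJ_i\ge n(C+1)u\ge(n+1)Cu$ except with conditional probability at most $n^{-2}$. Hence, for all large $n$,

$$
\mathbb P(\Delta\ge Cu)\ge\mathbb P(H)\{\mathbb P(G)-n^{-2}\}\ge1/n.\qquad∎
$$

### A.2 Examples for Remark 1

Let $p=1$ and $\mu_1=0$. When $X_0<0<m_1$, definition (2) gives

$$
(n+1)(p_o-\hat p)=\#\{1\le i\le n:|X_0|\le X_i<|X_0|+2m_1\}. \tag{10}
$$

*Bounded support, unbounded density.* Let $X=\xi(1+V^2)$, with $\xi$ a uniform sign and $V$ independent and uniform on $[0,1]$. By the central limit theorem, the event

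$$
\{-1-n^{-1/2}\le X_0<0,\ m_1\ge2n^{-1/2}\}
$$

has probability of order $n^{-1/4}$. On it, the interval in (10) contains $[1+n^{-1/2},1+4n^{-1/2})$, which has mass $n^{-1/4}/2$ for $n\ge16$. By Hoeffding's inequality, this fixed interval holds at least $n^{3/4}/4$ training points except with probability at most $e^{-\sqrt n/8}$. So $\Delta\ge n^{-1/4}/8$ with probability at least of order $n^{-1/4}$. Thus (8) fails for every $C$ and $a$.

*Bounded density, unbounded support.* Let $X$ have density $\frac32(1+|x|)^{-4}$, which has finite variance. The event

$$
\Big\{-1\le X_0<0,\ X_1\ge n,\ \sum_{i=2}^nX_i\ge0\Big\}
$$

has probability of order $n^{-3}$. On it $m_1\ge1$, so the interval in (10) contains $[1,2)$. That interval holds a fixed positive fraction of the training points except with exponentially small probability. Thus (8) fails for every $C$ and every $a>3$.

### A.3 Proof of Theorem 4

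We use the notation from the proof of Theorem 3, with $D=\sqrt{12}$, $b=1$ and $a=2$. Inequalities (5)–(7) did not require $\rho<1$. Put $\eta=p/(4n)$ and $\tilde s(x)=\sum_j\phi_j(x_j)$, so that $\tilde s\le\hat s$.

By (6), $\mathbb E\phi_j(X_{0j})=\mathbb E\{(1+m_j^2)w_j\}\ge\mathbb E(2-v_j)=1$. Together with (4), this gives

$$
\mathbb ET_0\ge0,\qquad\mathbb ET_1\le-4\eta.
$$

The variable $\mathbb E(T_i\mid X_i)$ is a sum of $p$ independent terms, the $j$-th depending only on $X_{ij}$. By (7), each term lies in $[-2c,2c]$. By Hoeffding's inequality, the sum is within $5D^4\sqrt p\,\tau$ of $\mathbb ET_i$ except with probability at most $2e^{-n^2\tau^2/8}$. Combining this with (5), outside an event of probability $O(n^{-4})$ we have

$$
|T_i-\mathbb ET_i|\le10D^4\sqrt p\,\tau\le\eta\qquad(i=0,1).
$$

The last inequality holds for $p\ge C_0n\log n$ with $C_0=3200D^8$.

The symmetry argument for (4) also gives

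$$
\mathbb E\{\hat s(X_1)-\tilde s(X_1)\}\le\sum_j\mathbb E\big(A_{1j}\mathbf 1\{v_j<1/2\}\big)\le pe^{-n/(2D^4)}.
$$

By Markov's inequality, $\hat s(X_1)\le\tilde s(X_1)+\eta$ except with probability at most $4ne^{-n/(2D^4)}$. So, with probability $1-O(n^{-4})$,

$$
\hat s(X_1)-\hat s(X_0)\le s(X_1)-s(X_0)+T_1-T_0+\eta\le s(X_1)-s(X_0)-\eta.
$$

The difference $s(X_1)-s(X_0)$ is a sum of $p$ i.i.d. bounded centered terms, each of variance $8/5<4$. By the Berry–Esseen theorem, the distribution function of the normalized sum is uniformly within $O(p^{-1/2})$ of $\Phi$ (Feller 1971, Section XVI.5). Consequently

$$
\frac{n+1}n\,\mathbb E(p_o-\hat p)=\frac12-\mathbb P\{\hat s(X_1)\ge\hat s(X_0)\}
\ge\Phi\Big(\frac{\sqrt p}{8n}\Big)-\frac12-O(p^{-1/2}+n^{-4}).
$$

The main term $\Phi(\sqrt p/(8n))-1/2$ is at least a constant multiple of $\min\{1,\sqrt p/n\}$. The error term is of smaller order as $n\to\infty$, uniformly in $p\ge C_0n\log n$. ∎

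### A.4 Proof of Theorem 5

Take the interval to be $[-2,2]$. Let $U_i=X_i-\bar X$, where $\bar X$ is the mean of all $n+1$ points. Let $p^*$ be the $p$-value (2) computed from the scores $|U_i|$. These scores are exchangeable and almost surely distinct, so $\mathbb P(p^*\le\alpha)=\alpha$.

Since $m_1=\bar X-U_0/n$, an index $i$ is counted by $\hat p$ exactly when

$$
|U_i+U_0/n|\ge(1+1/n)|U_0|. \tag{11}
$$

This implies $|U_i|\ge|U_0|$, so $\hat p\le p^*$. It remains to show that $\hat p\le\alpha<p^*$ has positive probability.

Set $X_0=1$ and $X_1=-1-1/n$. Give the next $r-1$ points the alternating values $5/4,-5/4,\dots$. Give the remaining $n-r\ge2$ points the common value that makes $\bar X=0$. This value has modulus at most $5/8$.

Exactly $r$ training points now satisfy $|U_i|>|U_0|$, and the others satisfy $|U_i|<|U_0|$. Among those $r$ points, $i=1$ strictly violates (11). These strict inequalities persist on an open neighborhood in $(-2,2)^{n+1}$. On that neighborhood $p^*=(r+1)/(n+1)$ and $\hat p\le r/(n+1)$. ∎
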